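# Blacklisting from Departures Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who blacklists agents in a shared network is usually assumed to know what malicious behaviour looks like. We ask what can be done without this knowledge in the model of Dimitrakakis and Mitrokotsa, where rewards are hidden and removal is permanent. One source of labels remains: honest agents eventually leave, while malicious ones stay. Suppose the operator knows only a class of candidate blacklists. We show that, for every nontrivial class, the minimax loss with $n$ agents has one of four orders: $\log n$, $\log^2 n$, $\sqrt n$ or $n$. Three combinatorial dimensions decide which one occurs. In the logarithmic case we obtain the exact leading constant, which is a one-sided eluder dimension. The two intermediate rates follow from a modification of the optimistic Bayesian rule.

## I. Introduction

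We study an operator who must remove malicious nodes from a network without ever having seen a labelled node. As an example, take a service provider whose monitoring system gives each client a vector of scores. The provider suspects that the malicious clients occupy some box in score space, but does not know which box. It pays a hidden cost while they stay, and loses revenue whenever it expels an honest client.

This is the loss model of Dimitrakakis and Mitrokotsa [1]. Their algorithms are told the mean score of each type, and they treat nodes one at a time. Since rewards are never observed, it might seem that the meaning of the scores cannot be learned. However, in their model only honest nodes leave of their own accord. A departure therefore certifies one node, and a large group from which nobody departs becomes suspicious.

Our question is how much an operator must lose when these departures are its only labels. The difficulty is that it gets evidence about a group only while it pays to keep that group, and a removal cannot be undone.

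The rest of this section covers related work and our results. Sections II and III give the model and the loss. Section IV analyses a prior-free algorithm, and Section V a Bayesian one. Section VI proves the lower bounds and states the classification, and Section VII concludes. The lemmas are proved in the appendix.

### A. Background

With a single node, our problem is a stopping problem with conclusive good news, as in exponential bandits [2]. With many nodes, the data are positive and unlabelled examples [3], [4]. Here, however, the learner's own irreversible decisions censor the data. Adaptive sensing of Poisson processes [5] also charges for observation, but allows a region to be revisited. Irreversibility is known to raise regret from $\log n$ to $\log^2 n$ in parametric markdown pricing [6].

The closest classifications concern apple tasting, where a label is revealed only when an item is accepted [7], [8]. Devale, Phillips and Ramaswami [9] let the learner choose the order of the items. They find four regimes: bounded, unbounded but $O(\log n)$, about $\sqrt n$, and linear. The conditions for their last two regimes are the same as ours. The fast regimes differ, because their learner gets exact labels and can postpone an item for free. For instance, finite classes and thresholds both have bounded loss in their model, whereas here they cost $\log n$ and $\log^2 n$ respectively.

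Our dimensions are the VC dimension and one-sided forms of the star number [10], [11] and the eluder dimension [12], [13]. The covering property of stars used in Lemma 3 is known; see [9], [11]. Charging Bayesian loss to information gain goes back to [14], [15], and transferring such bounds to the worst case is standard [16]. The cancellation of a logarithm in our $\sqrt n$ bound has a counterpart in [7].

### B. Our contributions

Let $\ell$ be the cost rate of a malicious node and $g$ the gain rate of an honest one. Let $d\le s\le r$ be the VC dimension, star number and rank of the class, as defined in Section II. We determine the minimax loss $R_n$ as follows.

| Class | Minimax loss | Example of a malicious set |
|---|---|---|
| $r<\infty$ | $\ell r\ln n+O(\ln\ln n)$ | a hyperplane or a subcube |
| $r=\infty$, $s<\infty$ | $\Theta(\ln^2 n)$ | a half-line or a box |
| $s=\infty$, $d<\infty$ | $\Theta(\sqrt n)$ | the complement of a box |
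| $d=\infty$ | $n\ell t^*$, where $\ell t^*=ge^{-t^*}$ | an arbitrary set |

To our knowledge, this problem has not been studied before. The main work lies in the upper bounds. A union bound over the candidate blacklists would lose a factor depending on $d$ in the first two rows, and a factor $\sqrt{\ln n}$ in the third. We avoid these losses. In the second row, we confine the leading constant to $[\ell/2,\ell s/2]$ and show that both endpoints occur.

## II. Preliminaries

There are at most $n$ nodes, all present at time $0$. Node $i$ has a *profile* $z_i\in Z$, which the operator sees. Profiles may coincide. A profile can be a static attribute, or the mean of the node's monitoring signals.

**Assumption 1.** The operator knows a class $\mathcal M$ of at least two subsets of $Z$. The malicious nodes are those whose profiles lie in one fixed, unknown member of $\mathcal M$.

We identify each member with the set of nodes whose profiles it contains, and write $Q$ for the set of malicious nodes.

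**Assumption 2.** Malicious nodes never leave voluntarily. Each honest node leaves at an independent exponential time with mean $1$, unless it is removed first. The operator observes these departures and never observes rewards.

Thus our unit of time is the mean honest lifetime, which is $1/\lambda$ steps in [1]. Proposition 1 in Appendix B shows that this model is the limit, as $\lambda\to0$, of the discrete model in which profiles must be estimated from noisy signals.

A node is *present* at time $t$ if it has neither left nor been removed by time $t$. The *exposure* $X_t(S)$ of a set of nodes is the total time its nodes have been present up to $t$. The set is *quiet* if none of its nodes has left voluntarily.

**Definition 1.** Let $z_1,\dots,z_k$ all lie in one member of $\mathcal M$.

- They form a *ladder* if, for each $j$, some member contains $z_1,\dots,z_{j-1}$ and omits $z_j$.
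- They form a *star* if, for each $j$, some member omits $z_j$ and contains all the others.
- They are *shattered* if members realise all $2^k$ patterns of inclusion.

The suprema of $k$ in the three cases are the *rank* $r$, the *star number* $s$ and the *VC dimension* $d$.

Clearly $1\le d\le s\le r$. In asymptotic statements $\mathcal M$, $\ell$ and $g$ are fixed, and $n\to\infty$.

## III. The Loss Model

A policy removes nodes on the basis of the profiles, the past departures and its own randomness. As in [1], we compare it with an oracle that removes the malicious nodes at once and keeps all the others.

A malicious node costs $\ell>0$ per unit of time. A wrongly removed honest node costs $g>0$ per unit of its remaining lifetime, whose mean is $1$. Hence
$$
\mathbb E L=\ell\,\mathbb E X+g\,\mathbb E Y, \tag{1}
$$
where $X=X_\infty(Q)$ and $Y$ is the number of honest nodes removed. The minimax loss is
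$$
R_n(\mathcal M)=\sup_{\text{profiles}}\ \inf_{\text{policies}}\ \max_{Q\in\mathcal M}\ \mathbb E[L\mid Q],
$$
where the supremum is over populations of at most $n$ nodes.

Let $t^*$ solve $\ell t^*=ge^{-t^*}$. Removing everyone at time $t^*$ costs $\ell t^*$ per node of either type, so
$$
R_n\le n\ell t^*. \tag{2}
$$
We shall see that $\ell t^*$ is optimal for a single node of uncertain type. Any improvement on (2) must therefore come from sharing evidence between nodes.

## IV. The Budget Algorithm

Suppose that $r<\infty$. A *flat* is an intersection of one or more members of $\mathcal M$, viewed as a set of nodes. Its rank $\rho(F)$ is the largest $k$ for which there is a chain of flats $F_0\subsetneq\dots\subsetneq F_k=F$. Choosing one node from each $F_j\setminus F_{j-1}$ gives a ladder, so $\rho(F)\le r$.

The algorithm gives each flat an exposure budget proportional to its rank. A flat that spends its budget without a single departure is removed. This resembles the growth of dual variables in primal-dual covering algorithms. If the removed nodes would account for more exposure than any one flat is allowed, an error must have occurred, and the algorithm starts again.

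> **Algorithm 1 (Budget).** Parameter: $\beta\ge\max\{1,\ln n\}$.
>
> 1. Start a *run* on the present nodes. Recompute flats and ranks for these nodes, reset the clock and all exposures, and set $K=\emptyset$.
> 2. Call a flat $F$ *tight* if it is quiet, contains a present node, and satisfies $X_t(F)=\beta\rho(F)$. Wait until some flat is tight, and let $T$ be the union of the tight flats.
> 3. If $X_t(K\cup T)>\beta r$, go to step 1. Otherwise remove the present nodes of $T$, add them to $K$, and go to step 2.

We bound the two kinds of loss within one run, and then choose $\beta$. The bound for malicious nodes holds on every sample path.

**Lemma 1.** *Throughout a run, every quiet flat satisfies $X_t(F)\le\beta\rho(F)$. In particular, the malicious exposure in a run is at most $\beta r$.*

The bound for honest nodes is more delicate. There may be about $n^r$ flats, and a wrong flat can spend most of its budget on malicious nodes. The proof shows that flats which do so are correspondingly few.

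**Lemma 2.** *Let $\eta=e\,r^2(r\beta)^{r-1}ne^{-\beta}$. Given the history before a run, the run ends in a restart with probability at most $\eta$. It removes at most $r\eta$ honest nodes in expectation.*

**Theorem 1.** *If $r<\infty$ and $\beta=\ln n+r\ln\ln n$, then Algorithm 1 satisfies*
$$
\mathbb E L\le \ell r\ln n+\ell r^2\ln\ln n+O(1),\qquad \mathbb E Y=O(1/\ln n),
$$
*uniformly over the profiles and $Q$.*

*Proof.* This choice gives $\eta=O(1/\ln n)$. For large $n$, the expected number of runs is at most $1/(1-\eta)$. By Lemmas 1 and 2, $\mathbb EX\le\beta r/(1-\eta)$ and $\mathbb EY\le r\eta/(1-\eta)$. Substitute these in (1). ∎

The algorithm needs neither $\ell$ nor $g$, and the expected number of honest nodes it expels tends to zero.

## V. A Bayesian Algorithm

When $r=\infty$, we work with a posterior. Fix the profiles, so that $\mathcal M$ becomes a finite family. By Sauer's lemma (Lemma 6),
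$$
\Lambda:=\ln|\mathcal M|\le d\ln(n+1).
$$
Draw $Q$ from a prior $\xi$ of full support. In this section, expectations include this draw. The likelihood of $M$ at time $t$ is $e^{-X_t(M^c)}\mathbf 1\{M\text{ quiet}\}$, so the posterior is
$$
\xi_t(M)\ \propto\ \xi(M)\,e^{X_t(M)}\,\mathbf 1\{M\text{ is quiet at }t\}. \tag{3}
$$
Let $p_i(t)=\sum_{M\not\ni i}\xi_t(M)$ be the posterior probability that node $i$ is honest.

> **Algorithm 2 (Break-even).** Parameter: $\kappa>0$.
>
> Remove each node $i$ that has not left as soon as $p_i(t)\le\kappa t\,(1-p_i(t))$.

The optimistic rule of [1] weighs the expected future gain from a node against its expected damage in *one step*. With $\kappa=\ell/g$, Algorithm 2 weighs that gain against its expected damage *so far*.

Let $m(t)$ be the expected number of malicious nodes present at time $t$, so that $\mathbb EX=\int_0^\infty m(t)\,dt$. Let $h(t)=\mathbb E[-\ln\xi_t(Q)]$ be the expected posterior entropy. Finally, put $\varphi(x)=x\ln(1+1/x)$. This function is increasing and concave, with $\varphi(0)=0$.

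**Lemma 3.** *The function $h$ is nonincreasing, with values in $[0,\Lambda]$, and*
$$
\int_0^\infty m(t)\,\varphi(\kappa t)\,dt\le\Lambda. \tag{4}
$$
*If $s<\infty$, then for all $0\le u<t$,*
$$
(t-u)\,m(t)\le s\Big[\ln\Big(1+\frac1{\kappa t}\Big)+h(u)-h(t)\Big]. \tag{5}
$$

The entropy terms in (5) telescope. We therefore pay for identifying $Q$ once, rather than at every time scale.

**Lemma 4.** $\mathbb EY\le\kappa\,\mathbb EX$.

**Theorem 2.** *If $d<\infty$, then $R_n\le(4+o(1))\sqrt{d\ell gn}$. If $s<\infty$, then*
$$
R_n\le\frac{\ell s}{2}\ln^2n+O(\ln n\,\ln\ln n).
$$

*Proof.* By the minimax lemma (Lemma 7), it suffices to bound the Bayes loss uniformly over profiles and full-support priors. By Lemma 4, that loss is at most $(\ell+g\kappa)\mathbb EX$.

For the first claim, fix $T>0$. The properties of $\varphi$ give $1-\varphi(\kappa t)/\varphi(\kappa T)\le(1-t/T)^+$. Since $m\le n$, inequality (4) yields
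$$
\mathbb EX\le\frac{nT}{2}+\frac{\Lambda}{\varphi(\kappa T)}.
$$
Take $\kappa=\ell/g$ and $T=2\sqrt{d/(\kappa n)}$. Then $\varphi(\kappa T)=(\tfrac12+o(1))\kappa T\ln n$, and this logarithm cancels the one in $\Lambda$. Thus $\mathbb EX\le(2+o(1))\sqrt{dn/\kappa}$, which proves the claim.

For the second claim, take $\kappa=\varepsilon=1/\ln n$, and split the integral of $m$ at $a=1/n$ and $b=1/\kappa$. The part before $a$ is at most $1$. The part after $b$ is at most $\Lambda/\ln2$, by (4). On $[a,b]$, apply (5) with $u=\varepsilon t$. We have
$$
\int_a^b\ln\Big(1+\frac1{\kappa t}\Big)\frac{dt}t\le\int_a^b\ln\Big(\frac2{\kappa t}\Big)\frac{dt}t\le\frac12\ln^2\frac{2n}\kappa
$$
and
$$
\int_a^b\big(h(\varepsilon t)-h(t)\big)\frac{dt}t=\int_{\varepsilon a}^{a}h(t)\frac{dt}t-\int_{\varepsilon b}^{b}h(t)\frac{dt}t\le\Lambda\ln\frac1\varepsilon .
$$
Consequently,
$$
\mathbb EX\le1+\frac{\Lambda}{\ln 2}+\frac s{1-\varepsilon}\Big[\frac12\ln^2\frac{2n}\kappa+\Lambda\ln\frac1\varepsilon\Big]=\frac s2\ln^2n+O(\ln n\,\ln\ln n).
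$$
Multiplying by $\ell+g/\ln n$ completes the proof. ∎

## VI. Lower Bounds and the Four Rates

Our lower bounds come from one comparison. If all nodes are malicious, nobody leaves. A policy must tolerate this silence for a while, because it could also occur by chance when some nodes are honest.

**Lemma 5.** *Suppose that the set of all nodes belongs to $\mathcal M$. Let $B_1,\dots,B_k$ be disjoint nonempty sets of nodes, and let $U_j\supseteq B_j$ be the complement of a member. If a policy has finite worst-case loss $R$, then $R>0$ and*
$$
R\ge\ell\sum_{j=1}^k\frac{|B_j|}{|U_j|}\ln\frac{g|B_j|}{R}. \tag{6}
$$

**Theorem 3.** *Every class with at least two members falls into exactly one of the following cases.*

1. *If $r<\infty$, then $R_n=\ell r\ln n+O(\ln\ln n)$.*
2. *If $r=\infty$ and $s<\infty$, then $(\tfrac12-o(1))\,\ell\ln^2n\le R_n\le(\tfrac s2+o(1))\,\ell\ln^2n$.*
3. *If $s=\infty$ and $d<\infty$, then $\sqrt{\ell gn/e}-O(1)\le R_n\le(4+o(1))\sqrt{d\ell gn}$.*
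4. *If $d=\infty$, then $R_n=n\ell t^*$.*

*Proof.* The upper bounds are Theorems 1 and 2 and inequality (2). For the lower bounds, let $R$ be the worst-case loss of any policy on the population constructed below.

In cases 1 and 2, take a ladder $z_1,\dots,z_k$ and a block $B_j$ of nodes with profile $z_j$. The ladder supplies sets $U_j$ with $B_j\subseteq U_j\subseteq B_j\cup\dots\cup B_k$.

*Case 1.* Take $k=r$ and $|B_j|=\lfloor n/\ln^jn\rfloor$. For large $n$ there are at most $n$ nodes, and $|B_j|/|U_j|\ge1-O(1/\ln n)$. We may assume $R\le\ln^2n$. Each logarithm in (6) is then at least $\ln n-O(\ln\ln n)$, which gives the claim.

*Case 2.* Put $\varepsilon=1/\ln n$ and $|B_j|=\lfloor\varepsilon ne^{-\varepsilon j}\rfloor$. Let $k$ be the largest integer with $\varepsilon ne^{-\varepsilon k}\ge\ln^4n$, so that $\varepsilon k=\ln n-O(\ln\ln n)$. Summing the geometric series shows that there are at most $n$ nodes, and that $|B_j|/|U_j|\ge\varepsilon(1-O(\varepsilon))$. We may assume $R\le\ln^3n$. Then $g|B_j|/R\ge e^{\varepsilon(k-j)}$ for large $n$, and (6) gives
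$$
R\ge\ell\,(1-O(\varepsilon))\,\varepsilon^2\,\frac{k(k-1)}2=(\tfrac12-o(1))\,\ell\ln^2n .
$$

*Case 3.* Take a star of size $k$, with $b$ nodes at each profile, so that $U_j=B_j$. By (6), either $R\ge gb/e$ or $R\ge\ell k$. Choose $k=\lfloor\sqrt{gn/(e\ell)}\rfloor$ and $b=\lfloor\sqrt{e\ell n/g}\rfloor$.

*Case 4.* For one node that can have either type, (6) reads $R\ge\ell\ln(g/R)$, that is, $R\ge\ell t^*$. A shattered set of $n$ profiles gives $n$ independent copies of this problem, and Lemma 7 adds their losses. ∎

The following examples also show that the dependence on $s$ and $d$ cannot be improved in general.

- **An uncalibrated detector.** Suppose that the two mean scores of [1] are known, but not which one is malicious. Then $r=1$ and $R_n\sim\ell\ln n$.
- **Signatures.** Subcubes of $\{0,1\}^k$ have $r=k+1$, and affine hyperplanes in $\mathbb R^k$ have $r=k$.
- **An unknown alarm threshold.** The half-lines $[\theta,\infty)$ have $s=1$ and $r=\infty$, so $R_n\sim\frac\ell2\ln^2n$.
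- **A malicious box.** Axis-parallel boxes in $\mathbb R^k$ have $s\le2k$, since each point of a star is the unique extreme in some coordinate direction. On the $2k$ half-axes, the boxes containing the origin form $2k$ independent threshold problems. Lemma 7 and Theorem 2 give $R_n\sim k\ell\ln^2n$, which attains the upper bound in case 2.
- **An honest box.** Complements of boxes have $s=\infty$ and $d=2k$, so $R_n=\Theta(\sqrt n)$.
- **One honest profile per group.** The class $\{\mathbb N\setminus\{z\}:z\in\mathbb N\}$ has $d=1$ and $s=\infty$. Taking $k$ independent copies gives $d=k$, and Lemma 7 gives $R_n\ge(1-o(1))\sqrt{d\ell gn/e}$.

## VII. Conclusion

Voluntary departures can replace knowledge of malicious behaviour. The loss per node vanishes exactly when the class of blacklists has finite VC dimension, and only four orders of growth occur. The two types play very different roles. Knowing that the attackers occupy a box gives loss of order $\log^2n$, whereas knowing the same of the honest nodes gives $\sqrt n$.

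Several questions remain. We have not found the leading constant for every individual class in cases 2 and 3. The worst-case policies of Theorem 2 come from a minimax argument, and we make no claim about their running time. Finally, as in [1], malicious nodes never leave. An attacker who withdraws some nodes in order to certify the rest would require a different analysis.

## Appendix A: Proofs

**Proof of Lemma 1.** Exposure is continuous, and that of a flat grows only while it has a present node. When such a quiet flat reaches its budget, either all its present nodes are removed or the run ends. The set $Q$ is a flat and is always quiet. ∎

**Proof of Lemma 2.** At the start of a run, the remaining lifetimes are independent exponentials. We may therefore consider a single run on at most $n$ nodes.

*Step 1: a deterministic reference run.* Run the algorithm using only the flats contained in $Q$. These are always quiet, so this run is deterministic. By the argument of Lemma 1, it never restarts. Let $\beta w(y)$ be the final exposure of $y\in Q$ in this run, and put $w=0$ outside $Q$. Extend $w$ additively to sets. Then
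$$
w(G)\le\rho(G)\quad\text{for every flat }G\subseteq Q. \tag{7}
$$
For a flat $F\not\subseteq Q$, define
$$
b_F=|F\setminus Q|,\qquad\gamma_F=\rho(F)-w(F).
$$
Since $F\cap Q$ is a flat strictly inside $F$, inequality (7) gives $\gamma_F\ge1$.

*Step 2: the first error.* Let $\tau$ be the first time at which a flat $F\not\subseteq Q$ is tight in the actual run. Before $\tau$, the actual and reference runs make the same removals. In particular, there is no restart and no honest node is removed.

Suppose that $F\not\subseteq Q$ is tight at $\tau$. Its malicious nodes have total exposure at most $\beta w(F)$, and each of its honest nodes has exposure $\tau$. Thus
$$
\tau b_F\ge\beta\gamma_F\ge\beta .
$$
All $b_F$ honest nodes of $F$ must then have lifetimes of at least $\beta\gamma_F/b_F$. This event has probability $e^{-\beta\gamma_F}$.

Every honest node removed during the run has exposure at least $\tau$. Step 3 of the algorithm caps the total exposure of removed nodes at $\beta r$. So the run removes at most $\beta r/\tau\le rb_F$ honest nodes.

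It follows that the restart probability is at most $\Sigma$, and the expected number of honest removals is at most $r\Sigma$, where
$$
\Sigma=\sum_{F\not\subseteq Q}b_Fe^{-\beta\gamma_F}=\sum_{i\notin Q}\ \sum_{F\ni i}e^{-\beta\gamma_F}.
$$
It remains to prove that, for each $i\notin Q$,
$$
\sum_{F\ni i}e^{-\beta\gamma_F}\le e\,r^2(r\beta)^{r-1}e^{-\beta}. \tag{8}
$$

*Step 3: counting flats by sampling.* Write $\operatorname{cl}(S)$ for the smallest flat containing $S$, when some flat contains $S$. Draw $y_1,\dots,y_{r-1}$ independently, taking node $y$ with probability $w(y)/r$ and a dummy value with the remaining probability. This is possible because $w(Q)\le r$. Independently, draw $v_1,\dots,v_{r-1}$ uniformly from the nodes. List those flats
$$
\operatorname{cl}\{i,y_1,\dots,y_a,v_1,\dots,v_c\},\qquad 0\le a,c\le r-1,
$$
that are defined. The list has at most $r^2$ entries. Fix a flat $F\ni i$. We bound from below the probability that it is listed.

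Start with $G=\operatorname{cl}(\emptyset)$. While $w(F\setminus G)\ge1/\beta$, reveal the next $y$. With probability at least $1/(r\beta)$ it lies in $(F\cap Q)\setminus G$, and we then replace $G$ by $\operatorname{cl}(G\cup\{y\})$. Each success raises $\rho(G)$ and keeps $G$ inside $F\cap Q$, whose rank is at most $r-1$. Hence this stage finishes without a failure with probability at least $(r\beta)^{-(r-1)}$. At its end, (7) gives
$$
\rho(G)\ge w(G)>w(F)-1/\beta .
$$

Next add $i$ and take the closure. This raises the rank by at least one, because $i\notin Q$.

Finally, while the current flat differs from $F$, reveal the next $v$. With probability at least $1/n\ge e^{-\beta}$ it is a node of $F$ outside the current flat, and adding it raises the rank again. At most $\min\{r-1,\ \gamma_F-1+1/\beta\}$ such successes are needed.

Thus $F$ is listed with probability at least $(r\beta)^{-(r-1)}e^{-\beta(\gamma_F-1)-1}$. These probabilities sum to at most $r^2$, which is (8). ∎

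**Proof of Lemma 3.** By (3), between departures,
$$
\frac d{dt}\ln\xi_t(Q)=\sum_{i\text{ present}}\big(\mathbf 1\{i\in Q\}-(1-p_i(t))\big).
$$
This is bounded and has mean zero given the history. When node $i$ leaves, $\ln\xi_t(Q)$ jumps by $\ln(1/p_i(t-))$. Given the history, a present node leaves at rate $p_i(t-)$. Therefore
$$
h(0)-h(T)=\mathbb E\int_0^T\sum_{i\text{ present}}p_i(t)\ln\frac1{p_i(t)}\,dt. \tag{9}
$$
So $h$ is nonincreasing, and $0\le h\le h(0)\le\Lambda$.

A present node has $p_i>\kappa t(1-p_i)$. If $p_i<1$, it follows that
$$
p_i\ln\frac1{p_i}=(1-p_i)\,\varphi\Big(\frac{p_i}{1-p_i}\Big)\ge(1-p_i)\,\varphi(\kappa t).
$$
If $p_i=1$, both ends of this inequality vanish. Since $m(t)=\mathbb E\sum_{i\text{ present}}(1-p_i(t))$, equation (9) gives (4).

For (5), put $D(S)=X_t(S)-X_u(S)$ and
$$
J=\ln\sum_M\xi_t(M)\,e^{D(Q\setminus M)}\ \ge0 .
$$
Let $A$ be the set of malicious nodes present at $t$. For $i\in A$, the members omitting $i$ have posterior mass $p_i(t)>\kappa t/(1+\kappa t)$. By averaging, one of them, say $M_i$, satisfies
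$$
D(Q\setminus M_i)\le J+\ln\big(1+1/(\kappa t)\big).
$$
The sets $Q\setminus M_i$ cover $A$. In a minimal subcover, each set contains a node of $A$ that lies in no other. These nodes all lie in $Q$, and each chosen $M_i$ omits exactly its own node among them. Their profiles form a star, so the subcover has at most $s$ sets. Each node of $A$ was present throughout $[u,t]$. Hence
$$
(t-u)|A|\le s\big[J+\ln(1+1/(\kappa t))\big]. \tag{10}
$$

It remains to bound $\mathbb EJ$. By (3),
$$
\frac{\xi_t(M)}{\xi_t(Q)}=\frac{\xi_u(M)}{\xi_u(Q)}\,e^{-D(Q\setminus M)}\,W_M,
$$
where
$$
W_M=e^{D(M\setminus Q)}\,\mathbf 1\{\text{no node of }M\setminus Q\text{ leaves in }(u,t]\}.
$$
Condition on $Q$ and on the history up to $u$. As a process in $t$, $W_M$ grows at a relative rate equal to the number of present nodes of $M\setminus Q$, and it drops to zero at that same rate. It is bounded on bounded intervals, so it is a martingale with mean $1$. Now
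$$
J=\ln\frac{\xi_t(Q)}{\xi_u(Q)}+\ln\sum_M\xi_u(M)W_M .
$$
The last term has nonpositive mean by Jensen's inequality. Thus $\mathbb EJ\le h(u)-h(t)$, and taking expectations in (10) gives (5). ∎

**Proof of Lemma 4.** Let $N_i$ be the removal time of node $i$, with $N_i=\infty$ if it is never removed. The process $p_i$ is a bounded right-continuous martingale, and the removal inequality holds at $N_i$. By optional stopping,
$$
\begin{aligned}
\mathbb P(i\notin Q,\ N_i<\infty)&=\mathbb E[p_i(N_i);\ N_i<\infty]\\
&\le\kappa\,\mathbb E[N_i(1-p_i(N_i));\ N_i<\infty]\\
&=\kappa\,\mathbb E[N_i;\ i\in Q,\ N_i<\infty].
\end{aligned}
$$
Sum over $i$. ∎

**Proof of Lemma 5.** Let $N_i$ be the time at which the policy removes node $i$ if nobody ever leaves. It depends only on the policy's own randomness. The instance in which every node is malicious gives $R\ge\ell\sum_i\mathbb EN_i$.

Now let the honest set be $U_j$, and take $i\in B_j$. If every lifetime in $U_j$ exceeds $N_i$, the policy sees no departure up to $N_i$ and wrongly removes $i$. By Jensen's inequality,
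$$
R\ge g\sum_{i\in B_j}\mathbb Ee^{-|U_j|N_i}\ge g|B_j|\exp\Big(-\frac{|U_j|}{|B_j|}\sum_{i\in B_j}\mathbb EN_i\Big)>0.
$$
Solve for $\sum_{i\in B_j}\mathbb EN_i$ and sum over $j$. ∎

## Appendix B: Additional Results

**Lemma 6 (Sauer [17]).** *A class of VC dimension $d$ has at most $(n+1)^d$ distinct restrictions to any set of at most $n$ points.*

**Lemma 7.** *Fix a population with minimax loss $V$. For every $\varepsilon>0$, there is a full-support prior under which every policy has Bayes loss at least $(1-\varepsilon)V$.*

*If the population consists of disjoint parts whose malicious sets can be chosen independently, then $V$ is at least the sum of the minimax losses of the parts.*

*Proof.* The finite loss vectors $(\mathbb E[L\mid Q])_{Q\in\mathcal M}$ of randomised policies form a nonempty convex set. It is disjoint from $\{v:\max_Qv_Q<V\}$. A separating hyperplane gives a prior under which all these vectors have mean at least $V$. Mix this prior with the uniform one, giving the latter weight $\varepsilon$. Losses are nonnegative, and a vector with an infinite entry now has infinite mean. This proves the first claim.

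For the second, take the product of such priors over the parts. Any policy induces a randomised policy on each part, by simulating the other parts. The losses add over the parts, and we let $\varepsilon\to0$. ∎

Finally, we return to the discrete model of [1]. An honest node leaves after each step with probability $\lambda\le1/2$, and $\ell$ and $g$ are counted per step. Profiles are hidden and lie in a known set $Z\subseteq[0,1]^k$, whose points are at least $\Delta$ apart in the maximum norm. At each step, node $i$ emits a signal in $[0,1]^k$ with mean $z_i$. Signals are independent of each other and of the lifetimes. Let $R_n^\lambda$ be the minimax loss, with the worst case taken over the profiles, $Q$ and the signal distributions.

**Proposition 1.** *Let $\mu=-\ln(1-\lambda)$. For an absolute constant $C$,*
$$
\frac{R_n}{\mu}\le R_n^\lambda\le\frac{R_n}{\lambda}+\frac{C(\ell+g)n}{\Delta^2}\ln\frac{2nk}{\lambda}.
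$$
*In particular, $\lambda R_n^\lambda\to R_n$ as $\lambda\to0$ with $n$ fixed.*

*Proof.* Represent a geometric lifetime as $\lceil H/\mu\rceil$, with $H$ a standard exponential. Note that $\mu\ge\lambda$.

With noiseless signals, a discrete policy is a continuous policy that acts at multiples of $\mu$. Its loss is $\ell\,\mathbb EX/\mu+g\,\mathbb EY/\lambda$, which gives the lower bound.

For the upper bound, keep all nodes for $T=\lceil2\Delta^{-2}\ln(2nk/\lambda^2)\rceil$ steps, at a cost of at most $\ell nT$. Round each survivor's average signal to the nearest point of $Z$. By Hoeffding's inequality, each coordinate of an average errs by $\Delta/2$ or more with probability at most $2e^{-T\Delta^2/2}$. So all the estimated profiles are correct with probability at least $1-\lambda^2$, whatever the lifetimes.

Now simulate a near-minimax continuous policy on the survivors. At each departure, sample $H$ given $\lceil H/\mu\rceil$, and carry out each removal at the end of the step in which it falls. This delay costs at most $\ell n$ and creates no additional honest removals.

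After a further $K=\lceil\lambda^{-1}\ln(1/\lambda)\rceil$ steps, remove everyone. This adds at most $n(1-\lambda)^Kg/\lambda\le ng$ to the loss. Incorrect profiles contribute at most $\lambda^2n(\ell K+g/\lambda)=O((\ell+g)n)$. ∎

## References

[1] C. Dimitrakakis and A. Mitrokotsa. Near-optimal blacklisting. arXiv:1208.5641, 2012; *Computers & Security* 64:110–121, 2017.

[2] G. Keller, S. Rady and M. Cripps. Strategic experimentation with exponential bandits. *Econometrica* 73, 2005.

[3] F. Denis. PAC learning from positive statistical queries. *ALT*, 1998.

[4] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

[5] J. A. Grant, A. Boukouvalas, R.-R. Griffiths, D. S. Leslie, S. Vakili and E. Munoz de Cote. Adaptive sensor placement for continuous spaces. arXiv:1905.06821, 2019.

[6] S. Jia, A. A. Li and R. Ravi. Markdown pricing under an unknown parametric demand model. arXiv:2312.15286, 2023.

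[7] D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. *Information and Computation* 161, 2000.

[8] V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: combinatorial dimensions and minimax rates. *COLT*, 2024.

[9] T. Devale, R. Phillips and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

[10] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR* 16, 2015.

[11] S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*, 2024.

[12] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[13] G. Li, P. Kamath, D. J. Foster and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

[14] D. Haussler, M. Kearns and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.

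[15] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR* 17, 2016.

[16] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[17] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A* 13, 1972.
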